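\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P_2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bF}{\mathbf F}
\newcommand{\bU}{\mathbf U}
\newcommand{\bA}{\mathbf A}
\begin{document}

\begin{center}
{\bf\Large A sharp friction threshold for kinetic mean-field dynamics\\[2pt] with monotone non-reciprocal forces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

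\noindent{\bf Abstract} {\small We study the Vlasov--Fokker--Planck equation with friction $\gamma$, and its $N$-particle system, when the interaction violates the law of action and reaction. The force is Lipschitz continuous, displacement monotone, and a gradient in the position of the particle on which it acts. Its non-reciprocal part satisfies a cocoercivity inequality with constant $\lambda$. We show that the condition $\lambda\gamma^2>1$, found by Attouch and Maing\'e for deterministic oscillators, is the exact stability threshold for this class at every positive temperature, however strong the reciprocal forces are. Under this condition, if a Gibbs equilibrium exists, every solution with finite second moments converges to one. If the force is strongly monotone, the relative entropy decays at an explicit exponential rate. This rate does not depend on the dimension, the temperature or the Lipschitz constant, and is optimal over the class up to a factor $12$. In the strongly monotone case we also prove that the particle system relaxes to its steady state, which need not be a Gibbs measure, at a rate independent of $N$ after a delay logarithmic in the size of the initial data. Applications are given to non-even convolution kernels and to mixed equilibria of games.}

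\section{\large Introduction}

Let $\Pc$ be the set of probability measures with finite second moment on a Euclidean space. We write $W_p$ for the Wasserstein distances, $H(\cdot|\cdot)$ for the relative entropy, and $\|\cdot\|$ for the $L^2$ norm of a random vector. Our subject is the large time behavior of the equation in $\R^d\times\R^d$
\begin{equation}\label{mv}
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-F(X_t,\rho_t)\,dt+\sqrt{2\gamma\theta}\,dB_t,\qquad \rho_t={\rm Law}(X_t).
\end{equation}
Here $\gamma>0$ is the friction, $\theta>0$ is the temperature, and $B$ is a Brownian motion. The law $f_t$ of $(X_t,V_t)$ solves the Vlasov--Fokker--Planck equation
\begin{equation}\label{vfp}
\partial_tf+v\cdot\nabla_xf-F(x,\rho_t)\cdot\nabla_vf=\gamma\dv_v(vf+\theta\nabla_vf).
\end{equation}
The force has two components,
\begin{equation}\label{force}
F(x,\rho)=\int\nabla_x\phi(x,y)\,d\rho(y)+A(x,\rho).
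\end{equation}
\begin{itemize}
\item The kernel $\phi$ is symmetric. It contains the confinement and the reciprocal interactions, which derive from an energy.
\item The field $A(\cdot,\rho)$ is a gradient for each $\rho$, but need not derive from an energy of $\rho$. It describes non-reciprocal interactions, for instance between two species of which one pursues and the other flees. See \cite{FV} for the physical background.
\end{itemize}
Non-reciprocal forces can inject energy, and in the presence of inertia they can sustain oscillations. We ask how much friction is needed to prevent this.

For a single deterministic oscillator the answer is due to Attouch and Maing\'e \cite{AM}. Extending a theorem of Alvarez \cite{Al}, they considered
\begin{equation}\label{am}
\ddot u+\gamma\dot u+\nabla\phi_0(u)+G(u)=0
\end{equation}
in a Hilbert space, with $\phi_0$ convex and $G$ $\lambda$-cocoercive, that is, $\la Gx-Gy,x-y\ra\ge\lambda|Gx-Gy|^2$. If equilibria exist, they proved that every trajectory converges weakly to one of them when
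\begin{equation}\label{cf}
\lambda\gamma^2>1 .
\end{equation}
The potential does not appear in this condition. Their argument does not apply directly to (\ref{mv}), because the noise adds to their Liapunov inequality a source proportional to the temperature and to the number of degrees of freedom. One can cancel the noise by comparing two solutions, but contraction then requires a friction that grows with the stiffness of the potential \cite{M23}. We show that (\ref{cf}) is nevertheless the correct condition. The paper is organized as follows.

\smallskip
1. Section 2 deals with (\ref{mv}) for Lipschitz forces satisfying a monotonicity and cocoercivity hypothesis, (H2) below. Under (\ref{cf}), Theorem \ref{weak} gives convergence to a Gibbs equilibrium whenever one exists. If $F$ is $\mu$-strongly monotone, Theorem \ref{strong} gives exponential decay of the entropy at the rate
\begin{equation}\label{rate}
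\kappa=\Big(1-\frac1{\gamma\sqrt\lambda}\Big)\frac{\gamma\mu}{\gamma^2+4\mu}.
\end{equation}
For pair interactions the hypothesis can be checked on the Jacobian of the two-body force. If its symmetric part is at least $\mu$ and its skew part has norm at most $b$, then (\ref{cf}) becomes $b<\gamma\sqrt\mu$. Convergence can fail when $\lambda\gamma^2\le1$, and no rate above $12\kappa$ holds for the whole class.

For reciprocal interactions there is a well developed entropy theory, see \cite{V09,GM,CLRW}. For a convex potential without interaction, an entropy rate of the optimal order was obtained by Lu \cite{Lu}, and Monmarch\'e \cite{M26} extended it to displacement convex free energies. For non-reciprocal interactions, the global results known to us need a weak interaction, or a friction that is large in terms of the Lipschitz constant of the force \cite{BGM,Sch,M23b}. Stability near equilibrium is studied in \cite{CH,GH}. Several of these works allow non-convex or singular potentials, which we do not.

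Our proof rests on two differential inequalities that have exactly the form of those used in \cite{AM}. One of them, Lemma \ref{virial}, is essentially the inequality behind Lu's theorem, and we claim no priority for it. We prove it here by a coupling that needs no smoothness of optimal transport maps.

\smallskip
2. Section 3 treats the $N$-particle system in the strongly monotone case. Its force is in general not a gradient, so its invariant measure is not explicit. Theorem \ref{part} shows that, on the whole range (\ref{cf}), this measure lies at bounded entropy from the product of mean-field equilibria. It also attracts all solutions in total variation, at a rate independent of $N$. For initial configurations of polynomial size, the mixing time is $O(\log N)$. The proof uses a version of Doeblin's argument in which entropy balls of laws replace subsets of the state space.

\smallskip
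3. Section 4 applies the results to non-even convolution kernels and to a mixed-strategy version of the games considered in \cite{AM}.

\section{\large Asymptotic convergence of the mean-field equation}

\subsection{Convergence in the monotone case}

Let $m(\rho)$ denote the mean of $\rho$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $F$ is given by (\ref{force}), with $A(x,\rho)=\int\nabla_x\psi(x,y)\,d\rho(y)+G(m(\rho))$. The functions $\phi,\psi\in C^2(\R^{2d})$ have bounded Hessians, $\phi(x,y)=\phi(y,x)$, and $G:\R^d\to\R^d$ is Lipschitz continuous.
\item[(H2)] There are $\lambda>0$ and $\mu\ge0$ such that, for all random vectors $X,Y$ with laws $\rho,\nu\in\Pc$,
\[
\E\la F(X,\rho)-F(Y,\nu),X-Y\ra\ \ge\ \max\Big\{\mu\|X-Y\|^2,\ \lambda\sup_x|A(x,\rho)-A(x,\nu)|^2\Big\}.
\]
\end{itemize}
By (H1) there is $L$ such that $|F(x,\rho)-F(y,\nu)|\le L(|x-y|+W_1(\rho,\nu))$. Hence (\ref{mv}) is well posed for $f_0\in\Pc$, see \cite{Sz}. Moreover $F(\cdot,\rho)=\nabla U_\rho$ for a function $U_\rho$ of class $C^2$, and
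\begin{equation}\label{hess}
\mu I\le\nabla^2U_\rho\le LI .
\end{equation}
To get the lower bound, let $(X,Y)=(x,y)$ with probability $p$, and let $X=Y$ have law $\rho$ otherwise. Divide (H2) by $p$ and let $p\to0$.

Let $M$ be the centered Gaussian law with covariance $\theta I$, and put
\[
S=\{\rho\in\Pc:\ \rho\hbox{ is proportional to }e^{-U_\rho/\theta}\}.
\]
For $\rho\in S$, the law $\rho\otimes M$ is stationary for (\ref{mv}). We call it a Gibbs equilibrium.

\begin{theorem}\label{weak}
Assume {\rm(H1)--(H2)}, $S\ne\emptyset$ and $\lambda\gamma^2>1$. Then, for every $f_0\in\Pc$:

i1) there is $\rho_\infty\in S$ such that $W_1(f_t,\rho_\infty\otimes M)\to0$ as $t\to\infty$;

i2) $\int_1^\infty H(f_t|\rho_t\otimes M)\,dt<\infty$;

i3) $W_2(\rho_t,\nu)$ has a limit for every $\nu\in S$.
\end{theorem}

The proof uses three lemmas. Since they will also be applied to particles, we state them for a linear equation in $\R^n\times\R^n$, with $n$ arbitrary:
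\begin{equation}\label{lin}
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-F_t(X_t)\,dt+\sqrt{2\gamma\theta}\,dB_t,\qquad f_0\in\Pc .
\end{equation}
Here $F_t(x)$ is continuous in $(t,x)$ and Lipschitz in $x$, uniformly in $t$. Fix a law $\nu\in\Pc$ proportional to $e^{-U/\theta}$, where $U\in C^2$ has bounded Hessian, and set $\pi=\nu\otimes M$.

At a time $t$ such that $H(f_t|\pi)<\infty$, write $(X,V)=(X_t,V_t)$. Let $Y$ be the image of $X$ under the optimal transport map from $\rho_t$ to $\nu$. With $\Ent\rho=\int\rho\log\rho$, define
\[
w=\|X-Y\|=W_2(\rho_t,\nu),\qquad h=\tfrac12w^2,\qquad k=\big(2\theta H(f_t|\rho_t\otimes M)\big)^{1/2},
\]
\[
R=\theta(\Ent\rho_t-\Ent\nu)+\E\la\nabla U(Y),X-Y\ra .
\]
These are measurable functions of $t$, by the stability of optimal plans and the lower semicontinuity of entropy. The quantity $k$ will play the part of the speed $|\dot u|$ in (\ref{am}). The chain rule for entropy gives
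\begin{equation}\label{dec}
\theta H(f_t|\pi)=\tfrac12k^2+R+\E\big[U(X)-U(Y)-\la\nabla U(Y),X-Y\ra\big].
\end{equation}
Talagrand's inequality \cite{Ta} states that $W_2^2(g,M)\le2\theta H(g|M)$. Applying it conditionally on $X$, we get, for every field $a\in L^2(\rho_t)$,
\begin{equation}\label{tal}
|\E\la a(X),V\ra|\le k\|a(X)\|,\qquad W_2(f_t,\rho_t\otimes M)\le k,\qquad W_2^2(f_t,\pi)\le w^2+k^2 .
\end{equation}

\begin{lemma}\label{energy}
If $H(f_0|\pi)<\infty$, then for $0\le s\le t$
\[
\theta H(f_t|\pi)+\gamma\int_s^tk^2\,dr\le\theta H(f_s|\pi)-\int_s^t\E\la F_r(X_r)-\nabla U(X_r),V_r\ra\,dr .
\]
\end{lemma}

\begin{proof}
Divide $[s,t]$ into intervals of length $\tau$, and start from $(X_s,V_s)$. On each interval, first run $\dot x=v$, $\dot v=-F_r(x)$. Then run $dv=-\gamma v\,dr+\sqrt{2\gamma\theta}\,dB_r$ over the same interval, with $x$ fixed. The error in one step is $O(\tau^{3/2})$ in $L^2$. By Gronwall's lemma the scheme, including its intermediate states, converges to $(X_r,V_r)$ in $L^2$, uniformly on $[s,t]$.

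The first stage preserves Lebesgue measure. It therefore changes $\theta H(\cdot|\pi)$ by the increment of $\E[U(x)+|v|^2/2]$, which is $-\int\E\la F_r(x)-\nabla U(x),v\ra\,dr$. The second stage preserves the law of $x$. By the Gaussian logarithmic Sobolev inequality \cite{Gr}, it multiplies $k^2$ by at most $e^{-2\gamma\tau}$. So it lowers $\theta H(\cdot|\pi)$ by at least $\frac12(1-e^{-2\gamma\tau})k^2$, with $k$ evaluated at the start of the stage.

Sum over the intervals and let $\tau\to0$. The work terms converge. The other terms are handled by Fatou's lemma and the joint lower semicontinuity of relative entropy.
\end{proof}

\begin{lemma}\label{virial}
If $H(f_0|\pi)<\infty$, then $R\ge0$ and $h$ is locally semiconcave on $(0,\infty)$. Almost everywhere, $|\dot h|\le wk$ and
\begin{equation}\label{vir}
\ddot h+\gamma\dot h+R+\E\la F_t(X)-\nabla U(Y),X-Y\ra\le k^2 .
\end{equation}
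Inequality (\ref{vir}) also holds in the sense of distributions.
\end{lemma}

\begin{proof}
{\it Step 1: semiconcavity.} The curve $t\mapsto X_t$ is $C^1$ in $L^2$, so $h$ is locally Lipschitz. We have $h(t+s)\le\frac12\|X_{t+s}-Y\|^2$, with equality at $s=0$. Thus $\dot h=\E\la X-Y,V\ra$ wherever $h$ is differentiable, and $|\dot h|\le wk$ by (\ref{tal}). As $s\downarrow0$,
\begin{equation}\label{exp}
X_{t+s}=X+sV-\tfrac{s^2}2\big(\gamma V+F_t(X)\big)+\sqrt{2\gamma\theta}\int_0^s(B_{t+r}-B_t)\,dr+o(s^2)
\end{equation}
in $L^2$, locally uniformly in $t$. The Brownian term is centered, independent of $(X,V)$, and of norm $O(s^{3/2})$. Hence $h(t+s)-h(t)-s\dot h(t)\le Cs^2$ for almost every $t$ and small $s>0$, with $C$ locally uniform. Divide by $s^2/2$, integrate against a nonnegative test function of $t$, and let $s\to0$. This gives $\ddot h\le2C$ in distributions.

It follows that the singular part of $\ddot h$ is nonpositive, and that $h$ has a second order expansion at almost every $t$. It remains to prove (\ref{vir}) at such a time.

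{\it Step 2: the transport map.} We use the theorems of Brenier and McCann, see \cite{Mc} and \cite[Chapters 2 and 4]{V03}. They give $X=\nabla\chi(Y)$ for a convex function $\chi$, which is finite everywhere because $\nu$ has full support. Furthermore, the density $Q$ of the absolutely continuous part of $D^2\chi$ satisfies $\nu=\rho_t(\nabla\chi)\det Q$ almost everywhere. So $\log\det Q\in L^1(\nu)$ and
\begin{equation}\label{ma}
\int\log\det Q\,d\nu=\Ent\nu-\Ent\rho_t .
\end{equation}
Let $\Lambda=\nu D^2\chi$, a measure with values in the nonnegative matrices. Since $\nabla\chi$ and $\nabla U$ belong to $L^2(\nu)$, integration by parts with cutoff functions gives
\[
\theta\tr\Lambda(\R^n)=\E\la\nabla U(Y),X\ra<\infty,\qquad n\theta=\E\la\nabla U(Y),Y\ra .
\]
Consequently $R\ge\theta\int(\tr Q-n-\log\det Q)\,d\nu\ge0$.

{\it Step 3: moving the target.} Let $\sigma$ be a smooth field of symmetric positive definite matrices, equal to $I$ outside a compact set, and let $\Sigma=\sigma^2$. Consider the system
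\[
\dot y=\sigma(y)z,\qquad \dot z=\theta\dv\sigma(y)-\sigma(y)\nabla U(y).
\]
Its vector field is $C^1$ with linear growth, and its product with $e^{-(U(y)+|z|^2/2)/\theta}$ is divergence free. So its flow preserves $\pi$.

Conditionally on $X$, choose $Z$ with law $M$, optimally coupled to $\sigma(Y)V$, and independently of the future increments of $B$. Then $Z$ is independent of $X$, and $(Y,Z)$ has law $\pi$. Let $(y_s,z_s)$ be the flow started from $(Y,Z)$. Each $y_s$ has law $\nu$, so
\[
h(t+s)\le\tfrac12\|X_{t+s}-y_s\|^2 .
\]
We have $|\ddot y_s|\le C(1+|y_s|+|z_s|^2)$. By stationarity, $s\mapsto y_s$ is therefore $C^2$ in $L^2$. Averaging over $Z$ gives
\[
\E[\ddot y_0|X]=\theta\dv\Sigma(Y)-\Sigma(Y)\nabla U(Y)=\theta\big(\nu^{-1}\dv(\nu\Sigma)\big)(Y).
\]
Integrating by parts as in Step 2, we get
\[
-\E\la\ddot y_0,X-Y\ra=\theta\int\tr(\Sigma\,d\Lambda)-\theta\,\E\tr\Sigma(Y).
\]
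Now expand $\frac12\|X_{t+s}-y_s\|^2$ with the help of (\ref{exp}). The first order coefficient is $\dot h$, because $\E[Z|X]=0$. Compare the second order terms and use $\|\sigma(Y)Z\|^2=\theta\,\E\tr\Sigma(Y)$. The result is
\begin{equation}\label{v1}
\ddot h+\gamma\dot h+\E\la F_t(X),X-Y\ra\le\|V\|^2-2\E\la\sigma(Y)V,Z\ra+\theta\int\tr(\Sigma\,d\Lambda).
\end{equation}
By Talagrand's inequality and a linear change of variables in the conditional entropy,
\[
\|\sigma(Y)V-Z\|^2\le k^2-\theta\,\E\log\det\Sigma(Y)+\|\sigma(Y)V\|^2-\|V\|^2 .
\]
Since $\|Z\|^2=n\theta$, the right side of (\ref{v1}) is at most $k^2+\theta J(\Sigma)$, where
\[
J(\Sigma)=\int\tr(\Sigma\,d\Lambda)-n-\int\log\det\Sigma\,d\nu .
\]

{\it Step 4: choice of $\Sigma$.} Define $\Sigma_j$ by truncating the eigenvalues of $Q^{-1}$ to $[1/j,j]$. On a Lebesgue null set that carries the singular part of $\Lambda$, put $\Sigma_j=I/j$ instead. Since $\tr Q$ and $\log\det Q$ are in $L^1(\nu)$, so is the logarithm of each eigenvalue of $Q$. Also $\tr(\Sigma_jQ)\le n+\tr Q$. By dominated convergence, $J(\Sigma_j)\to\int\log\det Q\,d\nu$.

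Each $\Sigma_j$ is a limit in $L^1(\nu+\tr\Lambda)$ of smooth fields that equal $I$ outside a compact set and take values in the convex set $\{I/j\le\Sigma\le jI\}$. Hence the infimum of $J$ over the fields of Step 3 is at most the quantity in (\ref{ma}). Inserting this in (\ref{v1}) gives (\ref{vir}).
\end{proof}

We shall use the following standard form of Girsanov's theorem, see \cite{Le}. Add an adapted drift $\beta_t$ to the velocity equation in (\ref{lin}), keep the initial law, and call $\tilde f_t$ the law of the perturbed process. Then
\begin{equation}\label{gir}
H(\tilde f_t|f_t)\le\frac1{4\gamma\theta}\int_0^t\|\beta_s\|^2\,ds ,
\end{equation}
where the norms are computed along the perturbed process. The next lemma follows from this by the coupling method of \cite{GW}.

\begin{lemma}\label{reg}
There is $C$, depending only on $\gamma$ and on the bound for $\nabla^2U$, such that for all $f_0\in\Pc$
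\[
\theta H(f_1|\pi)\le C\Big(W_2^2(f_0,\pi)+\int_0^1\|F_t(X_t)-\nabla U(X_t)\|^2dt\Big).
\]
\end{lemma}

\begin{proof}
Couple $(X_0,V_0)$ optimally with a pair $(X',V')$ of law $\pi$, independently of $B$. Let $\xi$ be the cubic polynomial with $\xi(0)=X_0-X'$, $\dot\xi(0)=V_0-V'$ and $\xi(1)=\dot\xi(1)=0$. The process $(X_t-\xi,V_t-\dot\xi)$ has law $\pi$ at time $0$ and law $f_1$ at time $1$. It solves (\ref{lin}) with the force $\nabla U$ and the added drift
\[
\beta_t=\nabla U(X_t-\xi)-F_t(X_t)-\gamma\dot\xi-\ddot\xi .
\]
Without this drift, $\pi$ is stationary. So (\ref{gir}) gives the claim.
\end{proof}

\noindent{\bf Proof of Theorem \ref{weak}.} Fix $\nu\in S$. We apply the lemmas with $U=U_\nu$ and $F_t=F(\cdot,\rho_t)$. By Lemma \ref{reg} the entropy is finite at time $1$, so Lemmas \ref{energy} and \ref{virial} apply from then on. Put
\[
q=\frac1{\gamma\sqrt\lambda}<1,\qquad D=\E\la F(X,\rho_t)-F(Y,\nu),X-Y\ra .
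\]
In the spirit of the modulated free energy of \cite{BJW}, let
\[
\mathcal E=\theta H(f_t|\pi)+\frac12\iint\phi\;d(\rho_t-\nu)^{\otimes2}.
\]
Since $\phi$ is symmetric, the derivative of the last term is $\E\la\int\nabla_x\phi(X,y)\,d(\rho_t-\nu)(y),V\ra$. This cancels the work of the reciprocal forces in Lemma \ref{energy}. By (\ref{tal}) and (H2), in the sense of distributions,
\begin{equation}\label{de}
\dot{\mathcal E}\le-\gamma k^2-\E\la A(X,\rho_t)-A(X,\nu),V\ra\le-\gamma k^2+q\gamma k\sqrt D .
\end{equation}
Our Liapunov function, modeled on that of \cite{AM}, is
\[
\Gamma=\dot h+\gamma h+\frac2\gamma\,\mathcal E .
\]
Adding (\ref{vir}) to $2/\gamma$ times (\ref{de}), we obtain
\begin{equation}\label{dg}
\dot\Gamma\le-k^2+2qk\sqrt D-D-R\le-(1-q)(k^2+D+R).
\end{equation}

The energy $\mathcal E$ may be negative, so $\Gamma$ has to be bounded from below. Write $\mathcal E=\frac12k^2+R+\Pi$. For $s\in[0,1]$ let $X^s=Y+s(X-Y)$, let $\rho^s$ be its law, and set
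\[
D_s=\E\la F(X^s,\rho^s)-F(Y,\nu),X-Y\ra,\qquad e_s=\E\la A(X^s,\rho^s)-A(X^s,\nu),X-Y\ra .
\]
Differentiating $\E\, U(X^s)+\frac12\iint\phi\,d(\rho^s-\nu)^{\otimes2}$ in $s$ and using (\ref{dec}), we find
\[
\Pi=\int_0^1(D_s-e_s)\,ds .
\]
Hypothesis (H2), applied to $(X^s,Y)$ and to $(X,X^s)$, gives $0\le D_s\le D$ and $|e_s|\le q\gamma w\sqrt{sD_s}$. In particular $D_s-e_s\ge-sq^2\gamma^2w^2/4$. Therefore
\begin{equation}\label{pi}
-\tfrac18q^2\gamma^2w^2\le\Pi\le D+\tfrac23\gamma w\sqrt D\le2D+\tfrac18\gamma^2w^2 .
\end{equation}
Since $|\dot h|\le wk\le\gamma w^2/4+k^2/\gamma$, it follows that
\begin{equation}\label{two}
\frac1\gamma\Big(k-\frac{\gamma w}2\Big)^2+\frac\gamma4(1-q^2)w^2+\frac2\gamma R\ \le\ \Gamma\ \le\ \gamma w^2+\frac4\gamma(k^2+D+R).
\end{equation}

By (\ref{dg}) and (\ref{two}), $k^2$ is integrable on $(1,\infty)$, which is i2). They also show that $w$ and $k$ are essentially bounded for large $t$. By (\ref{tal}), the second moments of $f_t$ are then bounded.

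Next, (\ref{vir}) gives $\ddot h+\gamma\dot h\le k^2$. So for almost all $s<t$,
\[
\dot h(t)\le e^{-\gamma(t-s)}\dot h(s)+\int_s^te^{-\gamma(t-r)}k^2(r)\,dr .
\]
As in \cite{Al}, the positive part of $\dot h$ is therefore integrable. Since $h\ge0$, this proves i3).

We now identify the cluster points. The moment bound makes $(f_t)$ relatively compact for $W_1$ and uniformly continuous in time for $W_2$. The function $W_2(f_t,\rho_t\otimes M)$ is uniformly continuous and bounded by $k\in L^2$, so it tends to $0$. The first inequality in (\ref{tal}), applied to gradients of Lipschitz functions, gives $W_1(\rho_{t+s},\rho_t)\le\int_t^{t+s}k$.

Suppose $t_j\to\infty$ and $\rho_{t_j}\to\rho$. By the above, $f_{t_j+s}\to\rho\otimes M$ in $W_1$, uniformly for $s\in[0,1]$. Passing to the limit in (\ref{vfp}) yields $v\cdot(\theta\nabla\rho+\rho\nabla U_\rho)M=0$ in distributions. Thus $\rho\in S$.

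It remains to prove uniqueness of the cluster point. We use Opial's argument, in a form close to \cite{NS}. Let $\nu,\nu'$ be two cluster points of $(\rho_t)$, and put $\Delta(\rho)=W_2^2(\rho,\nu)-W_2^2(\rho,\nu')$. Up to an additive constant, $\Delta$ is twice a difference of two maximal correlations $\sup\E\la X,Y\ra$. The bound
\[
|\E\la X-X',Y\ra|\le r\,\E|X-X'|+\|X-X'\|\,\|Y1_{|Y|>r}\|,\qquad r>0,
\]
shows that $\Delta$ is $W_1$-continuous on sets with bounded second moments. By i3), $\Delta(\rho_t)$ converges, so $\Delta(\nu)=\Delta(\nu')$. This says that $-W_2^2(\nu,\nu')=W_2^2(\nu,\nu')$, hence $\nu=\nu'$. This proves i1). \qed

\subsection{Exponential decay under strong monotonicity}

\begin{theorem}\label{strong}
Assume {\rm(H1)--(H2)} with $\mu>0$ and $\lambda\gamma^2>1$. Then $S$ has exactly one element $\rho_*$. Let $f_*=\rho_*\otimes M$ and let $\kappa$ be given by (\ref{rate}). For every $f_0\in\Pc$,
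\begin{align}
H(f_t|f_*)&\le Ce^{-\kappa t}H(f_0|f_*)&&(t\ge0),\label{s1}\\
W_2^2(f_t,f_*)+\theta H(f_t|f_*)&\le Ce^{-\kappa t}\,W_2^2(f_0,f_*)&&(t\ge1).\label{s2}
\end{align}
The constant $C$ depends only on $\gamma,\lambda,\mu$ and $L$.
\end{theorem}

\begin{proof}
Consider the first order equation $dX=-F(X,{\rm Law}\,X)\,dt+\sqrt{2\theta}\,dB$. Driving two solutions by the same noise and using (H2), we see that its semigroup contracts $(\Pc,W_2)$ at rate $\mu$. So it has a unique stationary law $\rho_*$. This law is invariant for the linear diffusion with the strongly convex potential $U_{\rho_*}$, hence $\rho_*\in S$. Every element of $S$ is stationary for the same equation, so $S=\{\rho_*\}$.

Let $H(f_0|f_*)<\infty$, and take $\nu=\rho_*$ in the preceding proof. Since $D\ge\mu w^2$, (\ref{two}) gives
\[
\Gamma\le\Big(\frac\gamma\mu+\frac4\gamma\Big)(k^2+D+R).
\]
Then (\ref{dg}) implies $\dot\Gamma\le-\kappa\Gamma$. By (\ref{two}) and $D\le2Lw^2$, the function $\Gamma$ is comparable to $k^2+w^2+R$. So is $\theta H(f_t|f_*)$, by (\ref{hess}) and (\ref{dec}). The constants depend only on $\gamma,\lambda,\mu,L$.

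Thus $H(f_t|f_*)\le Ce^{-\kappa(t-s)}H(f_s|f_*)$ for almost all $s<t$. Lemma \ref{energy} allows us to let $s\to0$, and lower semicontinuity extends the bound to every $t$. This is (\ref{s1}).

On $[0,1]$, Gronwall's lemma gives $W_2(f_t,f_*)\le CW_2(f_0,f_*)$. Hence $\theta H(f_1|f_*)\le CW_2^2(f_0,f_*)$ by Lemma \ref{reg}. Now (\ref{s2}) follows from (\ref{s1}) and (\ref{tal}).
\end{proof}

\subsection{Two particular cases}

a) {\it Cocoercive feedback through the mean.} Let
\[
F(x,\rho)=\nabla\phi_0(x)+\nabla g*\rho(x)+G(m(\rho)),
\]
where $\phi_0$ and $g$ are convex $C^2$ functions with bounded Hessians, $g$ is even, and $G$ is $\lambda$-cocoercive. Take $\phi(x,y)=\phi_0(x)+\phi_0(y)+g(x-y)$ and $\psi=0$. The first two terms of $F$ contribute nonnegative quantities to the left side of (H2). The third contributes at least $\lambda|G(m(\rho))-G(m(\nu))|^2$. So (H2) holds with the same $\lambda$.

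For $\theta=0$ and deterministic data, this system is exactly (\ref{am}). At positive temperature it can still have a continuum of equilibria. For instance, if $\phi_0=0$ and $g=|\cdot|^2/2$, then $S$ consists of the Gaussian laws with covariance $\theta I$ and mean in $G^{-1}(0)$.

\smallskip
b) {\it General pair interactions.} Here no splitting of the force has to be supplied.

\begin{corollary}\label{pair}
Let $F(x,\rho)=\int\nabla_1\ell(x,y)\,d\rho(y)$, where $\ell\in C^2(\R^{2d})$ has bounded Hessian and $\nabla_1$ is the gradient in the first variable. Define the two-body force
\[
\mathcal A(x,y)=\big(\nabla_1\ell(x,y),\nabla_1\ell(y,x)\big).
\]
Suppose that, at every point, the symmetric part of $D\mathcal A$ is at least $\mu I$ and its skew part has operator norm at most $b$, with $\mu,b>0$. Then {\rm(H1)--(H2)} hold with $\lambda=\mu/b^2$. In particular, Theorem \ref{strong} applies whenever $b<\gamma\sqrt\mu$.
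\end{corollary}

\begin{proof}
Let $\phi$ and $\psi$ be the symmetric and antisymmetric parts of $\ell$, and let $G=0$. If $(X',Y')$ is an independent copy of $(X,Y)$, then
\[
2\,\E\la F(X,\rho)-F(Y,\nu),X-Y\ra=\E\la\mathcal A(X,X')-\mathcal A(Y,Y'),(X-Y,X'-Y')\ra\ge2\mu\|X-Y\|^2 .
\]
The matrix $\nabla_x\nabla_y\psi$ is an off-diagonal block of the skew part of $D\mathcal A$. Hence $|A(x,\rho)-A(x,\nu)|\le b\|X-Y\|$.
\end{proof}

\subsection{The threshold and the rate are sharp}\label{sharp}

Let $\gamma,\lambda,\mu,\theta>0$ be arbitrary, and put $b=\sqrt{\mu/\lambda}$ and $q=1/(\gamma\sqrt\lambda)$. As in \cite{AM}, we test the condition on a planar rotation. Identify $\R^2$ with $\mathbb C$ and take
\[
\ell(x,y)=\frac\mu2|x|^2+b\la x,iy\ra .
\]
This kernel satisfies the bounds of Corollary \ref{pair}. The mean obeys $\ddot m+\gamma\dot m+(\mu+ib)m=0$. Let $r=-\alpha+i\omega$ be the characteristic root with the larger real part, so that $\alpha<\gamma/2$. The imaginary and real parts of the characteristic equation read $\omega(\gamma-2\alpha)=-b$ and $\omega^2=\mu-\alpha(\gamma-\alpha)$. Hence
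\begin{equation}\label{root}
q^2=\Big(1-\frac{2\alpha}\gamma\Big)^2\Big(1-\frac{\alpha(\gamma-\alpha)}\mu\Big),
\end{equation}
and $\alpha>0$ if and only if $q<1$. The translate of the centered Gaussian equilibrium by $(e^{rt},re^{rt})$ solves (\ref{vfp}). Its relative entropy is proportional to $e^{-2\alpha t}$.

If $\lambda\gamma^2\le1$, this solution is periodic or unbounded, and it does not converge.

If $\lambda\gamma^2>1$, both factors in (\ref{root}) lie in $[q^2,1]$. This gives $4\alpha/\gamma\le2(1-q)$ and $\alpha\gamma/\mu\le2(1-q^2)\le4(1-q)$. Adding the two inequalities, we get $2\alpha\le12\kappa$. So (\ref{rate}) is optimal up to the factor $12$, for all admissible $\gamma,\lambda,\mu$.

\section{\large Uniform relaxation of the particle system}

For $\bx=(x_1,\dots,x_N)\in\R^{dN}$, let $\rho_\bx=\frac1N\sum_j\delta_{x_j}$ and $\bF_i(\bx)=F(x_i,\rho_\bx)$. The field $\bF$ is $2L$-Lipschitz. The particle system is
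\begin{equation}\label{ps}
d\bX_t=\mathbf V_t\,dt,\qquad d\mathbf V_t=-\gamma\mathbf V_t\,dt-\bF(\bX_t)\,dt+\sqrt{2\gamma\theta}\,d\mathbf B_t .
\end{equation}
We write $P_t$ for its semigroup and $f_t^N=f_0^NP_t$. The total variation distance is $|g-g'|_{TV}=\sup_E|g(E)-g'(E)|$.

\begin{theorem}\label{part}
Assume {\rm(H1)--(H2)} with $\mu>0$ and $\lambda\gamma^2>1$, and let $0<\kappa'<\kappa$. There are $c,C>0$, depending only on $F,d,\theta,\gamma,\lambda,\mu,\kappa'$, such that the following holds for every $N\ge1$ and every $f_0^N\in\Pc$.

i1) System (\ref{ps}) has a unique invariant probability measure $\pi_N$, and $H(\pi_N|f_*^{\otimes N})\le C$.

i2) For $t\ge1$, \ $H(f_t^N|f_*^{\otimes N})\le Ce^{-\kappa't}\,W_2^2(f_0^N,f_*^{\otimes N})+C$.

i3) For $t\ge0$,
\[
|f_t^N-\pi_N|_{TV}\le Ce^{-c(t-t_*)},\qquad\hbox{where}\quad t_*=\frac1{\kappa'}\log\big(1+W_2^2(f_0^N,f_*^{\otimes N})\big).
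\]
\end{theorem}

The entropies and distances here are not divided by $N$, and $f_0^N$ need not be exchangeable. If the initial second moment is $O(N)$, then accuracy $\delta$ is reached by the time $(\log N)/\kappa'+O(1+\log(1/\delta))$.

Two lemmas are needed. In this section all constants are independent of $N$ and of the initial law. We put $\bU(\bx)=\sum_iU_{\rho_*}(x_i)$ and $\pi=f_*^{\otimes N}$, and we use the notation of Section 2 with $n=dN$ and $U=\bU$.

\begin{lemma}\label{fluct}
Let $\bY$ have law $\rho_*^{\otimes N}$, and let $\bX$ be any square integrable vector on the same probability space. Then
\[
\E\sum_i|A(X_i,\rho_\bY)-A(X_i,\rho_*)|^2\le C(1+\|\bX-\bY\|).
\]
The same estimate holds with $F$ in place of $A$.
\end{lemma}

\begin{proof}
The contribution of $G$ is at most $CN\|m(\rho_\bY)-m(\rho_*)\|^2\le C$. For the kernel $\psi$, let
\[
\zeta(x)=\sqrt N\int\nabla_x\psi(x,y)\,d(\rho_\bY-\rho_*)(y).
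\]
This is $N^{-1/2}$ times a sum of independent centered terms. The $j$-th term is bounded by $C(1+|Y_j|)$, uniformly in $x$, and its derivative in $x$ is bounded. By (\ref{hess}), $\rho_*$ has moments of all orders. Take $p=2d+4$. The Marcinkiewicz--Zygmund inequality gives
\[
\E\big(|\zeta(x)|^p+|D\zeta(x)|^p\big)\le C\quad\hbox{for all }x.
\]
Let $\Xi=\sup_x|\zeta(x)|^2/(1+|x|)$. By the embedding $W^{1,p}\subset L^\infty$ on each unit cube,
\[
\E\,\Xi^{p/2}\le C\sum_{z\in\mathbb Z^d}(1+|z|)^{-p/2}\le C .
\]
The contribution of $\psi$ is therefore
\[
\E\frac1N\sum_i|\zeta(X_i)|^2\le\E\big[\Xi\,(1+|\bX|/\sqrt N)\big]\le C(1+\|\bX\|/\sqrt N)\le C(1+\|\bX-\bY\|).
\]
The kernel $\phi$ is treated in the same way.
\end{proof}

Taking $\bX=\bY$ gives $\|\bF(\bY)-\nabla\bU(\bY)\|\le C$. The field $\bF-\nabla\bU$ is $3L$-Lipschitz. With (\ref{hess}), (\ref{dec}) and (\ref{tal}), this yields, for every law $g\in\Pc$,
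\begin{equation}\label{defect}
\int|\bF-\nabla\bU|^2dg\le C\big(1+W_2^2(g,\pi)\big)\le C\big(1+H(g|\pi)\big).
\end{equation}

\begin{lemma}\label{ball}
There is $C_1$ such that $H(gP_t|\pi)\le C_1e^{-\kappa't}H(g|\pi)+C_1$ for every law $g$ and all $t\ge0$.
\end{lemma}

\begin{proof}
We may assume $H(g|\pi)<\infty$, and then $g\in\Pc$. By the symmetry of $\phi$, we have $\bF=\nabla\bU+\nabla\Phi_N+\bA$, where
\[
\Phi_N(\bx)=\frac N2\iint\phi\;d(\rho_\bx-\rho_*)^{\otimes2},\qquad \bA_i(\bx)=A(x_i,\rho_\bx)-A(x_i,\rho_*).
\]
Let $\bX=\bX_t$, let $\bY$ be its optimal image with law $\rho_*^{\otimes N}$, and let $\bX^s=\bY+s(\bX-\bY)$. Define
\[
D_s=\E\la\bF(\bX^s)-\bF(\bY),\bX-\bY\ra,\qquad D=D_1,\qquad \mathcal E=\theta H(gP_t|\pi)+\E\,\Phi_N(\bX),
\]
and $\Gamma=\dot h+\gamma h+2\mathcal E/\gamma$.

Apply (H2) to $(x_I,y_I)$, where the index $I$ is uniform on $\{1,\dots,N\}$. This gives
\[
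\la\bF(\bx)-\bF(\by),\bx-\by\ra\ge\max\Big\{\mu|\bx-\by|^2,\ \lambda N\sup_x|A(x,\rho_\bx)-A(x,\rho_\by)|^2\Big\}.
\]
Hence $0\le D_s\le D$ and $\mu w^2\le D\le2Lw^2$. Inserting $\rho_\bY$ between $\rho_{\bX^s}$ and $\rho_*$, and using Lemma \ref{fluct}, we also get
\begin{equation}\label{an}
\|\bA(\bX^s)\|\le q\gamma\sqrt{sD_s}+C(1+w)^{1/2}.
\end{equation}
Lemmas \ref{energy} and \ref{virial} now give
\[
\dot{\mathcal E}\le-\gamma k^2+q\gamma k\sqrt D+Ck(1+w)^{1/2},\qquad \ddot h+\gamma\dot h+R+D\le k^2+Cw .
\]
Furthermore $\mathcal E=\frac12k^2+R+\Pi$, with
\[
\Pi=\E\,\Phi_N(\bY)+\E\la\bF(\bY)-\nabla\bU(\bY),\bX-\bY\ra+\int_0^1\big(D_s-\E\la\bA(\bX^s),\bX-\bY\ra\big)\,ds .
\]
The first term equals $\frac12\int\phi(y,y)\,d\rho_*-\frac12\iint\phi\,d\rho_*^{\otimes2}$, which does not depend on $N$. The second is at most $Cw$ in absolute value. The third is estimated by (\ref{an}), as in the proof of (\ref{pi}).

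Consequently (\ref{dg}), (\ref{pi}) and (\ref{two}) hold up to additive errors bounded by $C(1+w+k)^{3/2}$. These errors are subquadratic, so (\ref{two}) yields
\[
c(k^2+w^2+R)-C\le\Gamma\le C(k^2+w^2+R)+C .
\]
Arguing as in Theorem \ref{strong}, and then using this lower bound, we obtain
\[
\dot\Gamma\le-\kappa\Gamma+C(1+w+k)^{3/2}\le-\kappa'\Gamma+C .
\]
Since $\theta H(gP_t|\pi)$ is comparable to $k^2+w^2+R$, we conclude as for (\ref{s1}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{part}.} Let $P_t^0$ be the semigroup of the decoupled system, obtained by replacing $\bF$ with $\nabla\bU$ in (\ref{ps}). It preserves $\pi$.

Drive (\ref{ps}) and the stationary decoupled system by the same noise. Gronwall's lemma and (\ref{defect}) give $W_2(f_t^N,\pi)\le C(1+W_2(f_0^N,\pi))$ for $t\le1$. By Lemma \ref{reg} and (\ref{defect}),
\begin{equation}\label{one}
H(f_1^N|\pi)\le C\big(1+W_2^2(f_0^N,\pi)\big).
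\end{equation}
Together with Lemma \ref{ball}, this proves i2).

Theorem \ref{strong} applies to the decoupled system in dimension $dN$, with $A=0$ and $\phi(\bx,\by)=\bU(\bx)+\bU(\by)$. Its constants do not depend on the dimension. So
\begin{equation}\label{frozen}
H(gP_t^0|\pi)\le Ce^{-\kappa t}H(g|\pi).
\end{equation}
Let $\mathcal K=\{g:\ H(g|\pi)\le2C_1+4\}$. By Lemma \ref{ball}, (\ref{frozen}) and Pinsker's inequality, there is a time $T$, independent of $N$, such that
\begin{equation}\label{T}
H(gP_T|\pi)\le C_1+1\quad\hbox{and}\quad|gP_T^0-\pi|_{TV}\le\tfrac14\qquad\hbox{for all }g\in\mathcal K .
\end{equation}

{\it Step 1: any two laws of $\mathcal K$ overlap at time $T$.} The decoupled system is (\ref{ps}) with the added drift $\bF-\nabla\bU$. By (\ref{gir}), (\ref{defect}) and (\ref{frozen}), there is $C_2$ such that
\[
H(gP_T^0|gP_T)\le C_2\qquad\hbox{for all }g\in\mathcal K .
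\]
Let $E$ be a Borel set with $\pi(E)\ge\frac12$. Then $gP^0_T(E)\ge\frac14$ by (\ref{T}). Restricting the entropy to the partition $\{E,E^c\}$, we get
\[
\tfrac14\log\frac1{gP_T(E)}\le C_2+\log2 .
\]
So $gP_T(E)\ge\varepsilon$, where $\varepsilon=e^{-4C_2}/16$. Every Borel set, or else its complement, has $\pi$-measure at least $\frac12$. Hence
\[
|gP_T-g'P_T|_{TV}\le1-\varepsilon\qquad\hbox{for all }g,g'\in\mathcal K .
\]

{\it Step 2: the remainders belong to $\mathcal K$.} By Step 1 there are probability measures $\eta,g_1,g_1'$ such that
\[
gP_T=\varepsilon\eta+(1-\varepsilon)g_1,\qquad g'P_T=\varepsilon\eta+(1-\varepsilon)g_1' .
\]
Apply the inequality $(a+b)\log(a+b)\ge a\log a+b\log b$ to the densities with respect to $\pi$. It gives $H(gP_T|\pi)\ge(1-\varepsilon)H(g_1|\pi)-\log2$. By (\ref{T}), and since $\varepsilon\le\frac12$,
\[
H(g_1|\pi)\le2(C_1+1+\log2)\le2C_1+4 .
\]
Thus $g_1\in\mathcal K$, and likewise $g_1'\in\mathcal K$. Since $gP_T-g'P_T=(1-\varepsilon)(g_1-g_1')$, induction yields
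\begin{equation}\label{doeb}
|gP_{jT}-g'P_{jT}|_{TV}\le(1-\varepsilon)^j\qquad\hbox{for all }g,g'\in\mathcal K,\ j\ge0 .
\end{equation}

{\it Step 3: conclusion.} Take $g=\pi$ and $g'=\pi P_T$ in (\ref{doeb}). Then $(\pi P_{jT})_j$ is a Cauchy sequence in total variation. Its limit $\pi_N$ is invariant under $P_T$, and lies in $\mathcal K$ by lower semicontinuity.

By (\ref{one}) and Lemma \ref{ball}, $f_t^N\in\mathcal K$ for all $t\ge t_*+C$. Applying (\ref{doeb}) with $g'=\pi_N$ proves i3). In particular $f_t^N\to\pi_N$ as $t\to\infty$, so $\pi_N$ is invariant under every $P_s$. The convergence holds from every Dirac mass, so there is no other invariant probability measure. This proves i1). \qed

\begin{corollary}
Under the hypotheses of Theorem \ref{part}, let $f_0\in\Pc$ and $f_0^N=f_0^{\otimes N}$. There are $C,\delta>0$, which may depend on $f_0$ but not on $N$, such that
\[
\sup_{t\ge0}\ \frac1N\,W_2^2(f_t^N,f_t^{\otimes N})\le CN^{-\delta}.
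\]
\end{corollary}

\begin{proof}
The second moments of $f_t$ are bounded. So the classical coupling with $N$ independent copies of (\ref{mv}), see \cite{Sz}, gives $W_2^2(f_t^N,f_t^{\otimes N})\le Ce^{at}$ for some $a>0$. For $t\ge1$, Theorems \ref{strong} and \ref{part} bound the same quantity by $C(Ne^{-\kappa't}+1)$. Use the first bound up to time $1+(\log N)/(a+\kappa')$, and the second one afterwards. This gives $\delta=\kappa'/(a+\kappa')$.
\end{proof}

The threshold is sharp for particles too. In the example of Section \ref{sharp}, let $\bar X$ and $\bar V$ be the empirical means of the positions and velocities. Then $Z=\bar V+(\gamma+r)\bar X$ solves
\[
dZ=rZ\,dt+\sqrt{2\gamma\theta/N}\,dB .
\]
If $\lambda\gamma^2\le1$, the law of $Z_t$ given $Z_0$ is Gaussian with variance tending to infinity. So (\ref{ps}) has no invariant probability measure, for any $N$. If $\lambda\gamma^2>1$ and $Z_0=1$, then $Z_t$ has a mean of modulus $e^{-\alpha t}$ and variance $O(1/N)$. Mixing therefore takes a time at least $(\log N)/(12\kappa)-O(1)$.

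\section{\large Examples}

\subsection{Non-even convolution kernels}

Let $F(x,\rho)=\nabla\phi_0(x)+\nabla g*\rho(x)$, where $\phi_0$ and $g$ are $C^2$ with bounded Hessians. Kernels $g$ that are not even arise, for instance, as wake fields in particle accelerators \cite{CH}. Let $g_e$ and $g_o$ be the even and odd parts of $g$. Suppose that
\[
\nabla^2\phi_0\ge\mu_0I,\qquad\nabla^2g_e\ge aI,\qquad|\nabla^2g_o|\le b,
\]
where $a\in\R$, $b>0$, and the last bound is in operator norm. For $\ell(x,y)=\phi_0(x)+g(x-y)$, the quadratic form of $D\mathcal A$ at $(\xi,\eta)$ is at least
\[
\mu_0(|\xi|^2+|\eta|^2)+a|\xi-\eta|^2-b\,|\xi-\eta|\,|\xi+\eta|\ \ge\ \big(\mu_0+a-\sqrt{a^2+b^2}\big)(|\xi|^2+|\eta|^2).
\]
The skew part of $D\mathcal A$ has norm at most $b$. By Corollary \ref{pair}, Theorems \ref{strong} and \ref{part} apply as soon as
\[
b^2<\gamma^2\big(\mu_0+a-\sqrt{a^2+b^2}\big).
\]
No upper bound on $\nabla^2\phi_0$ or $\nabla^2g_e$ enters this condition.

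\subsection{Games in mixed strategies}

As in \cite{AM}, consider two players whose losses combine a common part and a zero-sum part:
\[
\ell_1=\Phi+\mathcal L,\qquad\ell_2=\Phi-\mathcal L\qquad\hbox{on }\R^{d_1}\times\R^{d_2}.
\]
Assume that $\Phi$ is $\mu$-strongly convex with $\mu>0$, that $\mathcal L$ is convex-concave, and that both are $C^2$ with bounded Hessians. Let $|\nabla_1\nabla_2\mathcal L|\le b$, with $b>0$. Each player follows a noisy inertial descent on the expected loss against the current law of the opponent. This is (\ref{mv}) with $x=(x_1,x_2)$ and
\[
\ell(x,y)=\ell_1(x_1,y_2)+\ell_2(y_1,x_2).
\]
The two-body force consists of two copies of $(\nabla_1\ell_1,\nabla_2\ell_2)$, acting on $(x_1,y_2)$ and on $(y_1,x_2)$. So it satisfies the bounds of Corollary \ref{pair}. If $b<\gamma\sqrt\mu$, the laws of the two players converge exponentially to the unique pair in $\Pc$ such that
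\[
\rho_1\propto\exp\Big(-\frac1\theta\int\ell_1(\cdot,y)\,d\rho_2(y)\Big),\qquad\rho_2\propto\exp\Big(-\frac1\theta\int\ell_2(y,\cdot)\,d\rho_1(y)\Big).
\]
This pair is the mixed Nash equilibrium of the game with entropic regularization. The choice $\gamma=2\max(\sqrt\mu,b/\sqrt\mu)$ gives $\kappa\ge\frac18\min(\sqrt\mu,\mu^{3/2}/b)$. The condition $b<\gamma\sqrt\mu$ cannot be weakened, since $\Phi=\mu|x|^2/2$ and $\mathcal L=-bx_1x_2$ give the dynamics of Section \ref{sharp}.

\subsection{Further questions}

1. The rate $c$ in Theorem \ref{part} comes from a minorization argument, and it depends on $L$, $d$ and $\theta$. We do not know whether it can be taken comparable to $\kappa$.

2. We have assumed that $F(\cdot,\rho)$ is a gradient, so that the mean-field equilibrium is Maxwellian in velocity. This fails in general if each particle is also subject to an external force with nonzero curl. Our method does not give a dimension-free rate in that case.

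3. The rate (\ref{rate}) does not involve $L$. This suggests extending Theorem \ref{strong} to hard convex walls and to singular convex interactions. Those cases require a separate study of well-posedness and are not covered here.

\end{document}
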